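# Material Consumption Scheduling with Small Requirements: A Polynomial Kernel and Nearly Tight Conditional Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization on a single machine whose jobs consume one non-renewable resource, delivered at $q$ known dates. Bentert, Bredereck, Györgyi, Kaczmarczyk, and Niedermeier proved fixed-parameter tractability for $q+a_{\max}$, where $a_{\max}$ is the largest requirement of a job. We strengthen this to a polynomial kernel and to an algorithm that handles $n$ jobs with $O(n\log n+(50q)^{a_{\max}+1})$ arithmetic operations. Under the Strong Exponential Time Hypothesis, the exponent is optimal up to an additive $7$ for every fixed $a_{\max}\ge 8$. We also answer their questions about $a_{\max}$, the largest processing time $p_{\max}$, and the number of job types. With unary encoding, the problem is XNLP-complete for each of $a_{\max}$ and $p_{\max}$. It is W[1]-hard for $a_{\max}+p_{\max}$ and for the number of job types, even if processing times equal requirements.

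## 1 Introduction

A workshop runs one press and has three orders. The first takes seven hours and needs three metal sheets. The other two take four hours and need two sheets each. Four sheets are in stock, and three more arrive after eight hours. It is tempting to begin with the first order, which keeps the press busy longest per sheet. The press then has to wait for the delivery and finishes after 16 hours, whereas beginning with the two short orders takes only 15. This paper asks how far an optimal schedule may have to depart from the greedy order when each job needs little material, and how hard it is to find the right departures.

> **Material Consumption Scheduling Problem** ($1|\mathrm{nr}=1|C_{\max}$)
>
> **Input:** Jobs $\mathcal J=\{1,\dots,n\}$ with processing times $p_j$ and requirements $a_j$, supply dates $0=u_1<\dots<u_q$, and supplied quantities $\tilde b_1,\dots,\tilde b_q\ge0$. All numbers are integers.
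>
> **Task:** Schedule the jobs without overlap or preemption so that, at every time, the jobs started so far require at most the amount supplied so far. Minimize the last completion time $C_{\max}$.

The decision version has a bound on $C_{\max}$ as additional input. We write $b_\ell=\tilde b_1+\dots+\tilde b_\ell$, and $a(S)$ and $p(S)$ for the total requirement and processing time of a set $S$ of jobs.

**Assumption 1.** All $p_j$ and $a_j$ are positive, and $b_{q-1}<a(\mathcal J)\le b_q$.

As in [2], processing times are positive by convention, and jobs without requirement can be processed first and removed. If $b_q<a(\mathcal J)$, then no schedule exists. Supplies that arrive after the total requirement is covered can be deleted.

**Related Work.** The problem goes back to Carlier [6]. Györgyi and Kis gave a pseudo-polynomial algorithm and approximation schemes for constant $q$ [12], and related the case $q=2$ to knapsack problems [13].

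The closest work is that of Bentert et al. [2]. They proved W[1]-hardness for $q$ and fixed-parameter tractability for $q+a_{\max}$ [2, Theorem 5]. The latter rests on a program with $\Theta(q\,a_{\max})$ integer variables, for which the known general bounds are at least exponential in $q\,a_{\max}$. They also gave a dynamic program with exponent $O(a_{\max})$ for one resource [2, Theorem 6]. They left open the parameters $a_{\max}$, $p_{\max}$, their combination, and the number of job types, that is, of distinct pairs $(p_j,a_j)$. We know of no later work that improves these two algorithms or settles these questions.

Several of our tools are established. Nested knapsack solutions appear in the incremental knapsack problem [3]. Exchanging two sets of equal weight to move an optimum towards the greedy solution, and then discarding the items far from the greedy threshold, is standard for a single knapsack [5, 8, 15]. We extend this to nested sets that must all meet their own profit bounds. Compressing numbers with the theorem of Frank and Tardos [11] to obtain a kernel follows Etscheid et al. [10]. Our lower bounds start from results of Abboud et al. [1] and Bodlaender et al. [4]. Passing information along a schedule by small shifts of starting times is also a familiar device; see, for example, Elffers and de Weerdt [9].

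**Preliminaries and Notation.** Let $[k]=\{1,\dots,k\}$. We write $a_{\max}$, $p_{\max}$, and $b_{\max}$ for the largest $a_j$, $p_j$, and $\tilde b_\ell$. Running times count arithmetic operations on integers of polynomial length. A schedule is *gapless* if its makespan is $p(\mathcal J)$.

It is convenient to describe schedules by nested sets. A *chain instance* consists of jobs, integers $0\le b_1\le\dots\le b_{q-1}<a(\mathcal J)$, and integers $d_1,\dots,d_{q-1}$. A *chain* is a sequence
$$\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_q=\mathcal J\qquad\text{with } a(S_\ell)\le b_\ell\text{ for all }\ell\in[q-1].$$
Its *phases* are the sets $S_\ell\setminus S_{\ell-1}$. Its *delay* is the maximum of $0$ and all $d_\ell-p(S_\ell)$.

**Lemma 1.**

(a) The optimal makespan is $p(\mathcal J)$ plus the minimum delay of the chain instance with $d_\ell=u_{\ell+1}$.

(b) By deleting indices $\ell$, every chain instance can be turned into one that has the same minimum delay and arises from a scheduling instance as in (a).

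(c) Deciding whether there is a chain of delay zero reduces to the same question with processing times and requirements interchanged, without increasing $q$.

*Proof.* (a) Given a schedule of makespan $C$, let $S_\ell$ contain the jobs started before $u_{\ell+1}$. Then $a(S_\ell)\le b_\ell<a(\mathcal J)$. So some job lies outside $S_\ell$, and $C\ge u_{\ell+1}+p(\mathcal J)-p(S_\ell)$. Also $C\ge p(\mathcal J)$.

Conversely, given a chain of delay $g$, process its phases consecutively from time $g$ on. A job of phase $\ell$ starts no earlier than $g+p(S_{\ell-1})\ge u_\ell$, when $b_\ell\ge a(S_\ell)$ units have arrived.

(b) Delete every $\ell$ with $d_\ell\le\max\{0,d_1,\dots,d_{\ell-1}\}$. Setting $S_\ell=S_{\ell-1}$ for the deleted indices extends any chain without changing its delay. The remaining $d_\ell$ are positive and strictly increasing, so they can serve as supply dates. The last supply brings the total to $a(\mathcal J)$.

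(c) Apply (b). If some $d_\ell$ exceeds $p(\mathcal J)$, then the answer is no. Otherwise pass to the sets $S'_\ell=\mathcal J\setminus S_{q-\ell}$. The conditions become $p(S'_\ell)\le p(\mathcal J)-d_{q-\ell}$ and $a(S'_\ell)\ge a(\mathcal J)-b_{q-\ell}$. $\square$

For $g\ge0$, asking for makespan at most $p(\mathcal J)+g$ thus means asking for delay zero after subtracting $g$ from all $d_\ell$. All these transformations take linear time and allow solutions to be translated back. For unary input they can be done in logarithmic space.

**Primer on Parameterized and Fine-Grained Complexity.** We refer to [7] for FPT, XP, the W-hierarchy, and the (Strong) Exponential Time Hypothesis, abbreviated (S)ETH. A *polynomial kernel* maps an instance in polynomial time to an equivalent one whose size is polynomial in the parameter. XNLP is the class of problems solvable nondeterministically in time $f(k)|I|^{O(1)}$ and space $f(k)\log|I|$, where $k$ is the parameter. Hardness for XNLP implies hardness for every W[$t$] [4].

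We use two facts about Subset Sum with $m$ positive integers and target $T$.

- **(F1)** Under ETH, there is an $\eta>0$ for which no $T^{\eta}m^{O(1)}$-time algorithm exists. This follows from the sparsification lemma [14] and the textbook reduction from 3-SAT, in which $m$ and $\log T$ are linear in the formula size.
- **(F2)** Under SETH, no $T^{1-\varepsilon}m^{O(1)}$-time algorithm exists for any $\varepsilon>0$ [1].

**Our Contributions.** Table 1 lists the results for one resource. The main algorithmic result is Theorem 3, which replaces the exponential dependence on $q$ by a polynomial one for each fixed $a_{\max}$. Theorem 1 shows that, under SETH, the degree of this polynomial is nearly optimal. Section 4 extends the lower bounds to several resources.

| Parameter | Bentert et al. [2] | This paper |
|---|---|---|
| $q+a_{\max}$ | FPT | time $O(n\log n+(50q)^{a_{\max}+1})$ (Thm. 3); polynomial kernel (Thm. 4) |
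| $q+p_{\max}$ | not treated | the same, with $p_{\max}$ in place of $a_{\max}$ |
| $a_{\max}$ | XP; FPT open | XNLP-complete in unary (Thm. 2); under SETH, no time $O((n+q)^{a_{\max}-6-\varepsilon})$ for fixed $a_{\max}\ge8$ (Thm. 1) |
| $p_{\max}$ | open | XNLP-complete in unary (Thm. 2) |
| $a_{\max}+p_{\max}$; number of job types | FPT open | W[1]-hard even if $p_j=a_j$ (Thm. 1) |

*Table 1: Results for one machine and one resource.*

## 2 Hardness Results

Both reductions in this section use instances in which every phase holds exactly one job and at most one resource unit is to spare.

A *template* is a word $\lambda_1\cdots\lambda_n$ of integers $\lambda_\ell\ge2$ in which some letters, including the last one, are *closed*. We mark closed letters by a bar. Put $\omega_\ell=0$ if letter $\ell$ is closed and $\omega_\ell=1$ otherwise, and let $\Lambda_\ell=\lambda_1+\dots+\lambda_\ell$.

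A *run* is a sequence of bits $s_0=0,s_1,\dots,s_n$ with $s_\ell\le\omega_\ell$. In a run, letter $\ell$ *outputs* the number $\lambda_\ell+s_\ell-s_{\ell-1}$, and it *flips* if $s_\ell\ne s_{\ell-1}$. The first $\ell$ outputs sum to $\Lambda_\ell+s_\ell$.

**Lemma 2.** Take a template of length $n$ and $n$ jobs of total requirement $\Lambda_n$. Let $\emptyset=S_0\subseteq\dots\subseteq S_n=\mathcal J$. Then $\Lambda_\ell\le a(S_\ell)\le\Lambda_\ell+\omega_\ell$ holds for all $\ell\in[n]$ if and only if every phase is a single job and the requirements of these jobs, in order, are the outputs of a run.

*Proof.* If the inequalities hold, then $s_\ell=a(S_\ell)-\Lambda_\ell$ is a run, and phase $\ell$ has total requirement $\lambda_\ell+s_\ell-s_{\ell-1}\ge1$. Hence all $n$ phases are nonempty, and each has exactly one job. The converse follows by summing outputs. $\square$

In **Vector Subset Sum** we are given $v_1,\dots,v_m,t\in\mathbb Z^k$ and ask for $\xi\in\{0,1\}^m$ with $\sum_i\xi_iv_i=t$. We will store $\xi_i$ in the bit of a run and record each coordinate in the numbers of jobs used. The difficulty is to preserve the bit while spending only one requirement value per coordinate. A quadratic counting argument achieves this.

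**Lemma 3.** Vector Subset Sum in dimension $k$ reduces to deciding whether an instance with
$$p_j=a_j\text{ for all }j,\qquad a_{\max},\,b_{\max}\le k+6,\qquad n=q\le 2m+8k\sum_i\|v_i\|_1$$
has a gapless schedule. The reduction takes time linear in the sizes of its input and output.

*Proof.* **Construction.** For $c\in[k]$ define the word
$$D_c=(2\;4)^{2c-1}\;(c+5)\;(4\;2)^{2c-1}.$$
The *positive unit* of coordinate $c$ is $4\,D_c$, and the *negative unit* is $D_c\,4$. Both have length $8c-2$.

The word $W_i$ starts with the letter $5$. It continues, for each $c$, with $|v_{i,c}|$ units of coordinate $c$ whose sign is that of $v_{i,c}$. It ends with the closed letter $\overline 6$. The template is $W_1\cdots W_m$.

Define two multisets, each of size $8c-2$:

- $\mathcal A_c$ consists of $8c-3$ threes and the number $c+6$.
- $\mathcal B_c$ consists of $4c-2$ ones, $4c-1$ fives, and one further element $c+4$.

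Both have sum $25c-3$, which is also the sum of the letters of a unit of coordinate $c$. Let
$$N_c=\sum_i|v_{i,c}|,\qquad U_c=t_c+\sum_i\max\{0,-v_{i,c}\}.$$
If some $U_c$ lies outside $[0,N_c]$, then there is no solution, and we output a fixed no-instance. Otherwise let the multiset $\mathcal M$ consist of $m$ copies of $\{5,6\}$ and, for each $c$, of $U_c$ copies of $\mathcal A_c$ and $N_c-U_c$ copies of $\mathcal B_c$. If $n$ is the length of the template, then $\mathcal M$ has $n$ elements and sum $\Lambda_n$.

Create a job with $p_j=a_j=x$ for every $x\in\mathcal M$. Set $q=n$, $u_{\ell+1}=\Lambda_\ell$, and $b_\ell=\Lambda_\ell+\omega_\ell$. The claimed size bounds hold. By Lemmas 1 and 2, a gapless schedule exists if and only if some run has the output multiset $\mathcal M$.

**Regular runs.** Suppose that all letters $2$ and $4$ flip. Then each pair of letters below leaves the bit unchanged, and its outputs are as follows.

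| | entered with bit $0$ | entered with bit $1$ |
|---|---|---|
| $2\;4$ | $3,3$ | $1,5$ |
| $4\;2$ | $5,1$ | $3,3$ |

Call a run *regular* if every letter inside every unit flips. A regular run is determined by the bits $\xi_i$ after the first letters of the words $W_i$, and these can be chosen freely. Units have even length, so each unit of $W_i$ is entered and left with bit $\xi_i$. The first and last letter of $W_i$ therefore output $5+\xi_i$ and $6-\xi_i$, which together form $\{5,6\}$.

By the table, a positive unit outputs $\mathcal A_c$ if $\xi_i=1$ and $\mathcal B_c$ if $\xi_i=0$. For a negative unit it is the other way round. So the number of units that output $\mathcal A_c$ is
$$U'_c=\sum_i\xi_iv_{i,c}+\sum_i\max\{0,-v_{i,c}\}.$$

If $\xi$ is a solution, then $U'=U$ and the run outputs $\mathcal M$. Otherwise let $c$ be the largest coordinate with $U'_c\ne U_c$. The number $c+6\ge7$ occurs only in $\mathcal A_c$ and, if $c+2\le k$, in $\mathcal B_{c+2}$. Its multiplicity in the output therefore differs from that in $\mathcal M$. Hence a regular run outputs $\mathcal M$ exactly if $\xi$ is a solution.

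**Every run that outputs $\mathcal M$ is regular.** Neither $2$ nor $4$ belongs to $\mathcal M$, so all letters $2$ and $4$ flip. Assign to the outputs the weights
$$\varphi(1)=1,\qquad\varphi(3)=0,\qquad\varphi(x)=(x-5)(x-6)\quad\text{for }x\ge5.$$
Letters outside the words $D_c$ output $3$, $5$, or $6$, and so contribute weight zero.

Suppose a word $D_c$ is entered with bit $s$ and left with bit $s'$. Its middle letter outputs $c+5+\delta$, where $\delta=s'-s$. By the table, the total weight of its outputs is
$$(2c-1)s+(c+\delta)(c-1+\delta)+(2c-1)(1-s')=c(c+1)-1+\delta^2 .$$
This is at most $c(c+1)$, with equality only if the middle letter flips. Both $\mathcal A_c$ and $\mathcal B_c$ have weight $c(c+1)$, so $\mathcal M$ has weight $\sum_cN_c\,c(c+1)$. Hence every middle letter flips. $\square$

**Theorem 1.** The following statements hold for $1|\mathrm{nr}=1,\,p_j=a_j|C_{\max}$, even on instances with $n=q$.

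(i) The problem is W[1]-hard for $a_{\max}+p_{\max}+b_{\max}$ and for the number of job types, even with unary encoding.

(ii) Under ETH, it has no $f(a_{\max})\,n^{o(a_{\max})}$-time algorithm for any function $f$.

(iii) Under SETH, for all fixed $\Delta\ge8$ and $\varepsilon>0$, instances with $a_{\max}\le\Delta$ cannot be solved in $O(n^{\Delta-6-\varepsilon})$ time.

*Proof.* (i) The instances of Lemma 3 have at most $k+6$ job types. So it suffices that unary Vector Subset Sum is W[1]-hard for the dimension. This is well known, and we recall the reduction from Multicolored Clique.

Number the vertices. Use a coordinate with target $1$ for each color and for each unordered pair of colors, and a coordinate with target $0$ for each ordered pair. A vertex $v$ of color $i$ has entry $1$ at $i$ and entry $v$ at every $(i,j)$. An edge $vw$ between colors $i$ and $j$ has entries $1$, $-v$, and $-w$ at $\{i,j\}$, $(i,j)$, and $(j,i)$, respectively. All other entries are zero. A solution selects one vertex per color and one edge per pair of colors, and the selected edges must join the selected vertices.

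(ii) and (iii). Fix $k\ge2$. Take a Subset Sum instance with $m$ numbers, all at most the target $T$, and let $B=\lfloor T^{1/k}\rfloor+1$. Replace the numbers and the target by their vectors of $k$ digits in base $B$. For each $c<k$, add $m$ copies of the *carry vector* $e_{c+1}-Be_c$, where $e_c$ is the $c$-th unit vector.

The linear map $y\mapsto\sum_cy_cB^{c-1}$ sends digit vectors to their numbers and carry vectors to zero. So a solution of the vector instance gives a subset with sum $T$. Conversely, adding at most $m$ numbers produces carries of at most $m$, so a subset with sum $T$ can be completed by carry vectors.

Lemma 3 now gives an equivalent scheduling instance with $a_{\max}\le k+6$ and $n=O(mT^{1/k})$. With $k$ large enough, an algorithm as in (ii) would solve Subset Sum in time $T^\eta m^{O(1)}$ for any given $\eta>0$, contradicting (F1). For (iii), assume $\varepsilon<1$ and take $k=\Delta-6$. We would obtain time $T^{1-\varepsilon/k}m^{O(1)}$, contradicting (F2). $\square$

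In Lemma 3, the numbers of jobs used are checked only once, at the end of the schedule. Unrestricted processing times let us test them repeatedly, which leads to a complete classification.

**Theorem 2.** With unary encoding, the decision version of $1|\mathrm{nr}=1|C_{\max}$ is XNLP-complete for the parameter $a_{\max}$, and also for the parameter $p_{\max}$.

*Proof.* By Lemma 1 it suffices to treat $a_{\max}$. Order the jobs of each requirement by non-increasing processing time. In every set of a chain, we may replace the jobs of each requirement by equally many first jobs of that requirement. This gives a chain of no larger delay (compare [2, Lemma 2]). We call such chains *tidy*.

**Membership.** Let $C\ge p(\mathcal J)$ be the makespan bound. Starting at time $C-p(\mathcal J)$, repeatedly guess a requirement, process the next job of that requirement, and check that enough has been supplied. This needs $a_{\max}$ counters and logarithmic additional space.

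**The source problem.** We reduce from Accepting NNCCM, which is XNLP-complete for the parameter $k$ [4, Section 3.3]. Its input, given in unary, consists of $k$, $N$, and a sequence of $m$ checks $(c,c',\nu,\nu')\in[k]^2\times\{0,\dots,N\}^2$. There are counters $z_1,\dots,z_k$, initially zero. Before each check, every counter may be increased to any value up to $N$. The check fails if $z_c=\nu$ and $z_{c'}=\nu'$. The question is whether all checks can be passed.

**Linear tests.** We first rewrite the instance as a straight-line program on $h=k+1$ counters, all initially zero. The instruction $\mathrm{inc}(c)$ adds $0$ or $1$ to $z_c$, by free choice. A *test* demands a linear inequality. An equation or a two-sided inequality counts as two tests.

Put $K=(N+1)^2$. The $i$-th check becomes the following instructions.

1. Perform $\mathrm{inc}(c'')$ $N$ times for each $c''\in[k]$, and perform $\mathrm{inc}(h)$ once.
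2. Test $1\le F+K(z_h-i+1)\le K-1$, where $F=(N+1)(z_c-\nu)+(z_{c'}-\nu')$.
3. Perform $\mathrm{inc}(h)$ and test $z_h=i$.

At the end, for each $c\in[k]$, perform $\mathrm{inc}(c)$ $N$ times and test $z_c=N$.

The final tests keep the first $k$ counters at most $N$ throughout. Hence $|F|\le K-1$, and $F=0$ holds exactly if the check fails. In step 2, the value $z_h-i+1$ is a freely chosen bit, and one of its two values passes exactly if $F\ne0$. So the program has an execution passing all tests if and only if we started with a yes-instance. Every such execution ends with $z^*=(N,\dots,N,m)$.

**The template.** Let the program have $Z$ inc-instructions and the tests $\alpha_t\cdot z\ge\beta_t$ for $t\in[T]$, in this order. Put $L=2Z$.

Replace $\mathrm{inc}(c)$ by the two letters $(3c+1)\,\overline{(3c+1)}$. They output either $3c+1,\,3c+1$, which stands for adding $0$, or $3c+2,\,3c$, which stands for adding $1$. Replace each test by a block of closed letters containing each of $3,\dots,3h+2$ exactly $L$ times. Let $\ell_t$ be the position just before the block of test $t$. These positions are distinct and carry closed letters.

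Runs of this template correspond to executions of the program in which the tests are ignored. The output multiset of a run depends only on the final counter values. Create one job for each element of the multiset that belongs to $z^*$, with that element as its requirement. Each requirement occurs at most $(T+1)L$ times.

**Processing times.** Let $H=\max_t\|\alpha_t\|_\infty$ and $\alpha_{T+1}=0$. For $t\in[T+1]$ define
$$\mu_t=(2(T+1-t)+1)H,\qquad w_{t,x}=\begin{cases}\mu_t+\alpha_{t,c}&\text{if }x=3c+2,\\ \mu_t&\text{otherwise.}\end{cases}$$
The numbers $w_{t,x}$ are nonnegative and non-increasing in $t$. For $(t-1)L<i\le tL$, the $i$-th job of requirement $x$ gets the *bonus* $w_{t,x}$ and the processing time $Mx+w_{t,x}$, where $M$ is fixed below. Write $w(S)$ for the total bonus of $S$.

Consider a run and assign jobs to its outputs tidily. The blocks before position $\ell_t$ have output every requirement exactly $(t-1)L$ times. If $Z_t$ inc-instructions precede test $t$, then there have been $2Z_t\le L$ further outputs. Exactly $z_c$ of these equal $3c+2$, where $z$ is the current counter vector. Therefore
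$$w(S_{\ell_t})=\gamma_t+\alpha_t\cdot z,\qquad\text{where }\ \gamma_t=L\sum_{t'<t}\sum_xw_{t',x}+2Z_t\mu_t. \tag{1}$$
The number $\gamma_t$ does not depend on the run.

**Supplies and correctness.** Let $\theta_{\ell_t}=\max\{0,\gamma_t+\beta_t\}$, and let $\theta_\ell=0$ at all other positions. Set
$$M=1+w(\mathcal J)+\max_\ell\theta_\ell,\qquad q=n,\qquad b_\ell=\Lambda_\ell+\omega_\ell,\qquad u_{\ell+1}=M\Lambda_\ell+\theta_\ell.$$
The supply dates are strictly increasing.

Suppose there is a gapless schedule, and take a tidy chain of delay zero. From $Ma(S_\ell)+w(S_\ell)\ge M\Lambda_\ell$ and $w(S_\ell)<M$ we get $a(S_\ell)\ge\Lambda_\ell$. By Lemma 2, the chain comes from a run. At position $\ell_t$ we have $a(S_{\ell_t})=\Lambda_{\ell_t}$ and hence $w(S_{\ell_t})\ge\theta_{\ell_t}$. By (1), test $t$ is passed.

Conversely, an execution passing all tests ends with $z^*$, so its run uses exactly the given jobs. By Lemma 2 and (1), its tidy chain has delay zero.

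Finally, $a_{\max}=3k+5$. All numbers are polynomially bounded and given by explicit sums, so the instance can be written in unary using logarithmic space. $\square$

## 3 Tractability Results

By Theorem 1, the parameter $q$ cannot be dropped from $q+a_{\max}$ unless FPT = W[1]. We now show that $q$ is needed only in the base of the running time.

Throughout this section, $\Delta$ is an upper bound on the requirements, $q\ge2$, and
$$R=q\Delta^2.$$
We number the jobs so that $p_1/a_1\ge\dots\ge p_n/a_n$. The sets $\{1,\dots,i\}$ for $0\le i\le n$ are called *greedy*.

### 3.1 Finding Structure in Optimal Solutions

We begin with a folklore fact.

**Lemma 4.** Any two sequences of $\Delta$ numbers from $[\Delta]$ have nonempty subsequences of equal sum.

*Proof.* Let $X_0,\dots,X_\Delta$ and $Y_0,\dots,Y_\Delta$ be the prefix sums, say with $X_\Delta\le Y_\Delta$. For each $i$, let $k(i)$ be the least index with $Y_{k(i)}\ge X_i$. The $\Delta+1$ differences $Y_{k(i)}-X_i$ lie in $\{0,\dots,\Delta-1\}$, so they coincide for some $i<i'$. Then $Y_{k(i')}-Y_{k(i)}=X_{i'}-X_i>0$. $\square$

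To preserve all constraints of a chain at once, we exchange jobs only between two phases. This costs a factor $q$ compared with a single knapsack.

**Lemma 5.** Every chain instance has a chain of minimum delay with the following properties. Here $\pi$ lists the jobs phase by phase, and by increasing index within each phase.

(i) $a(S_\ell)>b_\ell-\Delta$ for all $\ell\in[q-1]$.

(ii) Jobs of equal requirement appear in $\pi$ by increasing index.

(iii) If $S$ is a prefix of $\pi$ and $G$ is a greedy set with $|a(S)-a(G)|<\Delta$, then $a(S\setminus G)\le R$ and $a(G\setminus S)\le R$.

*Proof.* Among the chains of minimum delay, maximize $\sum_\ell a(S_\ell)$. Subject to this, minimize $\Phi=\sum_\ell\sum_{j\in S_\ell}j\,a_j$.

Suppose that $a(S_\ell)\le b_\ell-\Delta$. Since $S_\ell\ne\mathcal J$, there is a least $\ell'>\ell$ with $S_{\ell'}\ne S_\ell$. Add one job of $S_{\ell'}\setminus S_\ell$ to each of the equal sets $S_\ell,\dots,S_{\ell'-1}$. The bounds $b_\ell$ are non-decreasing, so this gives a chain. Its delay is no larger and $\sum_\ell a(S_\ell)$ has grown, a contradiction. This proves (i).

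Next we show the following statement.

> $(*)$ There are no nonempty sets $X$ and $Y$, with $X$ inside one phase and $Y$ inside a later phase, such that $a(X)=a(Y)$ and $\max Y<\min X$.

For such sets, the numbering of the jobs gives $p(Y)\ge p(X)$. Exchanging $X$ and $Y$ thus preserves every $a(S_\ell)$ and decreases no $p(S_\ell)$. It strictly decreases $\Phi$, a contradiction. Applying $(*)$ to single jobs proves (ii).

For (iii), note that every job of $S\setminus G$ precedes every job of $G\setminus S$ in $\pi$, but has a larger index. It therefore lies in a strictly earlier phase. If some phase contained $\Delta$ jobs of $S\setminus G$ and some phase contained $\Delta$ jobs of $G\setminus S$, then Lemma 4 would contradict $(*)$.

So one of the two sets has at most $\Delta-1$ jobs in each phase, and its total requirement is at most $q\Delta(\Delta-1)$. The total requirement of the other set exceeds this by less than $\Delta$. Both are at most $R$. $\square$

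The bound in (iii) has the right order. For $\Delta\ge2$, take $(q-1)(\Delta-1)$ jobs with $(p_j,a_j)=(M(\Delta-1),\Delta-1)$ and equally many with $(M\Delta+1,\Delta)$, where $M>n$. Let $b_\ell=\ell(\Delta-1)^2$ and $d_\ell=Mb_\ell$. Delay zero is attainable, and it forces each of the first $q-1$ phases to have total requirement exactly $(\Delta-1)^2$. By divisibility, such a phase contains only jobs of the first kind. The largest greedy set of requirement at most $b_{q-1}$ contains only jobs of the second kind.

### 3.2 Exploiting the Structure

Lemma 5 determines the phase of all but polynomially many jobs.

**Lemma 6.** Given a chain instance with sorted jobs, one can compute in $O(n+q^2\Delta^3)$ time a chain instance with the same $q$ and the same minimum delay whose jobs form a set $\mathcal J'\subseteq\mathcal J$ with
$$a(\mathcal J')\le3q^2\Delta^3,\qquad|\mathcal J'|=O(q^2\Delta^2\log(2\Delta)).$$
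Its chains extend to chains of the original instance with the same delay.

*Proof.* Let $G_\ell$ be the largest greedy set with $a(G_\ell)\le b_\ell$, and let $g_{\ell,x}$ be its number of jobs of requirement $x$. Call the $i$-th job of requirement $x$ *critical* if
$$g_{\ell,x}-R/x<i\le g_{\ell,x}+R/x\qquad\text{for some }\ell\in[q-1].$$
Let $\mathcal J'$ be the set of critical jobs and $F=\mathcal J\setminus\mathcal J'$. Each pair $(\ell,x)$ contributes at most $2R/x+1\le3R/x$ critical jobs, which gives both size bounds. Define
$$b'_\ell=b_\ell-a(F\cap G_\ell),\qquad d'_\ell=d_\ell-p(F\cap G_\ell).$$
All of this can be computed within the stated time by sweeps through the sorted jobs.

We check that the result is a chain instance. Clearly $b'_\ell\ge a(G_\ell\cap\mathcal J')\ge0$. The first job $j$ outside $G_\ell$ is critical, and $b'_\ell<a(G_\ell\cap\mathcal J')+a_j$. Hence $b'_\ell<a(\mathcal J')$. If $G_{\ell+1}\ne G_\ell$, then $j\in G_{\ell+1}$ and so $b'_\ell<b'_{\ell+1}$. If $G_{\ell+1}=G_\ell$, then $b'_\ell\le b'_{\ell+1}$ follows from $b_\ell\le b_{\ell+1}$.

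A chain $(S'_\ell)$ of the new instance extends to the chain $(S'_\ell\cup(F\cap G_\ell))$, which has the same delay. Conversely, take the chain of Lemma 5. By (i), we have $|a(S_\ell)-a(G_\ell)|<\Delta$. By (ii) and (iii), the sets $S_\ell$ and $G_\ell$ then differ only in critical jobs. So $(S_\ell\cap\mathcal J')$ is a chain of the new instance with the same delay. $\square$

**Theorem 3.** $1|\mathrm{nr}=1|C_{\max}$ can be solved in
$$O\big(n\log n+(50q)^{\Delta+1}\big)$$
time, where $\Delta=\min\{a_{\max},p_{\max}\}$. The numbers may be encoded in binary.

*Proof.* First let $\Delta=a_{\max}$. After sorting and applying Lemma 6, we may assume that $a(\mathcal J)\le3q^2\Delta^3$. We find a chain of minimum delay as a bottleneck path in an acyclic graph.

**The graph.** Consider the vectors $y\in\mathbb Z_{\ge0}^\Delta$ in which $y_x$ is at most the number of jobs of requirement $x$. Let $S(y)$ contain the first $y_x$ jobs of each requirement $x$. For $0\le A\le a(\mathcal J)$, let $g(A)$ be the vector of the largest greedy set of total requirement at most $A$. Layer $A$ of the graph consists of the vectors $y$ with
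$$\sum_xx\,y_x=A\qquad\text{and}\qquad\sum_xx\,|y_x-g_x(A)|\le2R.$$
Whenever $y$ is in layer $A$ and $y+e_x$ is in layer $A+x$, we add an arc from $y$ to $y+e_x$ of cost
$$\max\big(\{0\}\cup\{d_\ell: b_\ell<A+x\}\big)-p(S(y)).$$

**Correctness.** Consider a path from the vector of $\emptyset$ to the vector of $\mathcal J$. Let $S_\ell$ be the last set on the path with total requirement at most $b_\ell$. These sets form a chain, and we claim that its delay equals the largest arc cost on the path.

The first arc has nonnegative cost, and the arc leaving $S_\ell$ has cost at least $d_\ell-p(S_\ell)$. So the largest cost is at least the delay. Conversely, suppose an arc adds a job of requirement $x$ to a set $S$, and $b_\ell<a(S)+x$. Then $S\supseteq S_\ell$, and thus $d_\ell-p(S)\le d_\ell-p(S_\ell)$. This proves the claim.

By Lemma 5(ii) and (iii), the prefixes of $\pi$ form a path in the graph. The sets of its chain contain the corresponding sets of the optimal chain of Lemma 5, so its chain is optimal as well. Hence any path minimizing the largest arc cost gives a chain of minimum delay.

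**Running time.** Within a layer, $y_1$ is determined by $y_2,\dots,y_\Delta$. So the size of a layer is at most $2^{\Delta-1}$ times the number of nonnegative integer solutions of $\sum_{x=2}^\Delta x\,\zeta_x\le2R$. The unit cubes $\zeta+[0,1)^{\Delta-1}$ at these solutions are disjoint. They lie in the simplex given by $\zeta\ge0$ and $\sum_{x=2}^\Delta x\,\zeta_x\le3R$. Comparing volumes bounds the size of a layer by
$$\frac{2^{\Delta-1}(3q\Delta^2)^{\Delta-1}}{(\Delta-1)!\,\Delta!}\le(6q)^{\Delta-1}\left(\frac{\Delta^{\Delta-1}}{(\Delta-1)!}\right)^2\le(6q)^{\Delta-1}\mathrm e^{2\Delta}\le45^\Delta q^{\Delta-1}.$$

There are at most $3q^2\Delta^3+1$ layers. For each, we enumerate the candidates just counted in lexicographic order of $(y_2,\dots,y_\Delta)$ and keep the valid ones. Adding $e_x$ preserves this order, so the arcs are found by merging sorted lists. Arc costs are read from precomputed prefix sums and prefix maxima. A bottleneck path is then found in one pass over the layers. This takes $\Delta^{O(1)}45^\Delta q^{\Delta+1}=O((50q)^{\Delta+1})$ time.

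**The case $\Delta=p_{\max}$.** Let $g_0$ be the delay of the greedy chain $(G_\ell)$. Every set $S$ with $a(S)\le b_\ell$ satisfies $p(S)\le p(G_\ell)+p_{\max}$, by the fractional knapsack bound. So the minimum delay lies between $g_0-\Delta$ and $g_0$.

We find it by binary search, using Lemma 1(c) and the algorithm above for each of the $O(\log(2\Delta))$ queries. Interchanging $p$ and $a$ just reverses the order of the jobs, so we sort only once. Since $n\log(2\Delta)=O(n\log n+\Delta^2)$, the total time stays within the stated bound. $\square$

By Theorem 1(iii), under SETH the exponent $\Delta+1$ cannot be lowered below $\Delta-6$ for any fixed $\Delta\ge8$.

For the kernel it remains to shorten the processing times. We use the following theorem of Frank and Tardos [11]. Given $w\in\mathbb Q^\rho$ and a positive integer $N$, one can compute in polynomial time a vector $\bar w\in\mathbb Z^\rho$ with $\|\bar w\|_\infty\le2^{4\rho^3}N^{\rho(\rho+2)}$ such that $w\cdot y$ and $\bar w\cdot y$ have the same sign for all $y\in\mathbb Z^\rho$ with $\|y\|_1<N$.

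**Theorem 4.** The decision version of $1|\mathrm{nr}=1|C_{\max}$ has a polynomial kernel for $q+a_{\max}$, with $O(q^2a_{\max}^2\log(2a_{\max}))$ jobs. The same holds with $p_{\max}$ in place of $a_{\max}$.

*Proof.* If the makespan bound is less than $p(\mathcal J)$, then the answer is no. Otherwise we pass to the question for a chain of delay zero and apply Lemma 6 with $\Delta=a_{\max}$. All requirements and all $b'_\ell$ are now polynomially bounded in $q+\Delta$.

Apply the Frank–Tardos theorem to the vector of the remaining $p_j$ and the $d'_\ell$. Its dimension is $\rho=|\mathcal J'|+q-1$, and we take $N=\rho+1$. The new processing times are positive, and every comparison $p(S)\ge d'_\ell$ keeps its truth value. All numbers now have $O(\rho^3)$ bits. Lemma 1(b) turns the result into a scheduling instance, for which we ask for a gapless schedule.

For $p_{\max}$, apply Lemma 1(c) before and after the compression. $\square$

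## 4 Consequences for Multiple Resources

With $r$ resources, requirements and supplies are vectors in $\mathbb Z_{\ge0}^r$, and the supply condition must hold in every coordinate. Now $a_{\max}$ is the largest entry of a requirement vector.

The dynamic program in the proof of [2, Theorem 6] has one table dimension per requirement vector. This gives the exponent $O((a_{\max}+1)^r)$. The arXiv version of [2] states the exponent as $O(a_{\max})$ for constant $r$, but its last estimate replaces $(a_{\max}+1)^r$ by $r(a_{\max}+1)$. We show that the larger exponent is necessary under ETH.

**Theorem 5.** Fix $r\ge2$. Under ETH, $1|\mathrm{nr}=r|C_{\max}$ has no $f(a_{\max})\,n^{o(a_{\max}^r)}$-time algorithm. Under SETH, for all fixed $\Delta\ge7$ and $\varepsilon>0$, instances with $a_{\max}\le\Delta$ cannot be solved in $O(n^{(\Delta-6)(\Delta+1)^{r-1}-\varepsilon})$ time. Both statements hold even if $n=q$ and $p_{\max}\le2r\,a_{\max}$.

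*Proof.* We adapt Lemma 3 to dimension $k=(\Delta-6)(\Delta+1)^{r-1}$. Index the coordinates by pairs $(c,\kappa)$, where $c\in[\Delta-6]$ and $\kappa\in\{0,\dots,\Delta\}^{r-1}$ is a *label*.

The units of coordinate $(c,\kappa)$ are those of coordinate $c$, with the middle letter of $D_c$ labeled $\kappa$. All other letters have label $0$, and each output inherits the label of its letter. Accordingly, $\mathcal A_{c,\kappa}$ and $\mathcal B_{c,\kappa}$ arise from $\mathcal A_c$ and $\mathcal B_c$ by giving the distinguished elements $c+6$ and $c+4$ the label $\kappa$. Define $\mathcal M$ as before.

An element $x$ with label $\kappa$ becomes a job with requirement vector $(x,\kappa)$ and processing time $x+2\|\kappa\|_1$. Let $K_\ell$ be the sum of the labels of the first $\ell$ letters. The first $\ell$ supplies sum to $(\Lambda_\ell+\omega_\ell,K_\ell)$, and $u_{\ell+1}=\Lambda_\ell+2\|K_\ell\|_1$.

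A run with labeled output $\mathcal M$ gives a gapless schedule, in which the $\ell$-th job starts at time $u_\ell+s_{\ell-1}$. Conversely, take a gapless schedule. Let $(A,K)$ be the total requirement of the jobs started before $u_{\ell+1}$. Then
$$A\le\Lambda_\ell+\omega_\ell,\qquad K\le K_\ell,\qquad A+2\|K\|_1\ge\Lambda_\ell+2\|K_\ell\|_1 .$$
Since $\omega_\ell\le1$, these inequalities force $K=K_\ell$ and $A\ge\Lambda_\ell$. By Lemma 2, the schedule comes from a run, and every job has the label of its letter.

The weight argument of Lemma 3 ignores labels and shows that this run is regular. The element $c+6$ with label $\kappa$ occurs only in $\mathcal A_{c,\kappa}$ and $\mathcal B_{c+2,\kappa}$. Considering a violated coordinate with largest $c$ shows, as before, that the run encodes a solution.

We have thus reduced Vector Subset Sum in dimension $k$ to instances with $a_{\max}\le\Delta$ and $n=q\le2m+8\Delta\sum_i\|v_i\|_1$. Both bounds now follow as in Theorem 1(ii) and (iii). $\square$

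With unit processing times, one resource can be handled in polynomial time [2, Theorem 3]. A second resource makes the problem hard even for the parameter $a_{\max}$.

**Proposition 1.** $1|\mathrm{nr}=2,\,p_j=1|C_{\max}$ is W[1]-hard for $a_{\max}$, even with unary encoding. The lower bounds of Theorem 1(ii) and (iii) also hold for this problem.

*Proof.* Take the template and the multiset $\mathcal M$ of Lemma 3, and let $\Delta=k+6$. For each $x\in\mathcal M$, create a unit job with requirement vector $(x,\Delta-x)$. Set $u_\ell=\ell-1$, and let the first $\ell$ supplies sum to $(\Lambda_\ell+\omega_\ell,\ \ell\Delta-\Lambda_\ell)$. All supplies are nonnegative because every letter lies between $2$ and $\Delta$.

A gapless schedule is exactly an ordering of $\mathcal M$ in which, for every $\ell$, the first $\ell$ elements have a sum between $\Lambda_\ell$ and $\Lambda_\ell+\omega_\ell$. By Lemma 2, this is a run with output $\mathcal M$. The proof of Theorem 1 therefore applies. $\square$

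## 5 Conclusion

For one resource, the Material Consumption Scheduling Problem has a polynomial kernel for $q+a_{\max}$, and after sorting it can be solved in linear time plus $O(q)^{a_{\max}+1}$. Unless FPT = W[1], none of $a_{\max}$, $p_{\max}$, their sum, or the number of job types gives fixed-parameter tractability without $q$.

Three questions remain. First, under SETH the optimal exponent of $q$ lies between $a_{\max}-6$ and $a_{\max}+1$ for fixed $a_{\max}\ge8$, and we have not determined it exactly. Second, our XNLP-hardness proof needs one of $a_{\max}$ and $p_{\max}$ to be large, and for their sum we prove only W[1]-hardness. Third, Lemma 5 relies on a single greedy order, so it does not tell whether the polynomial kernel extends to two resources.
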